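# Polynomial Learnability and Locality of One-Letter Grammars

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how large the "locality" of a grammar over a one-letter alphabet may grow before polynomial learnability is lost. We show that $k$-local grammars of size $n$ are learnable in polynomial time from $\mathrm{poly}(n,k)\cdot 3^{k/3}$ examples. Assuming pseudorandom generators of polynomial stretch in NC⁰, the base $3^{1/3}$ cannot be lowered, even with membership queries, and logarithmic locality is the exact limit of polynomial learnability. Assuming pseudorandom functions in NC¹, one-letter context free grammars are not polynomially learnable, and rote memorization is nearly optimal among efficient learners. One-letter tree adjoining grammars remain learnable with selective constraints alone or with obligatory constraints alone, but under the second assumption not with both.

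## 1 Introduction

Abe [2] proposed to evaluate grammatical formalisms by their polynomial learnability. The learner sees random positive and negative examples. It may take time polynomial in their total length, but the *number* of examples must be polynomial in the size of the target grammar, however long they are. Abe proved two kinds of positive results. First, for each fixed $k$, the "$k$-local" context free grammars (CFG's) are learnable, and so are the $k$-local ranked node rewriting grammars (RNRG's) of each fixed rank. These are the grammars in which no derivation contains more than $k$ kinds of rewriting. Second, tree adjoining grammars (TAG's) without local constraints are learnable over a one-letter alphabet.

The degrees of the polynomials in the first result grow with $k$, and the second result omits the constraints with which TAG's are normally used. Over one letter, one might expect that neither restriction is needed. There are only $\ell$ strings of length less than $\ell$, so the learner has time to examine the entire domain. Memorizing that domain, however, takes about $\ell$ examples, and $\ell$ can be exponential in the size of the grammar.

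In this paper, we determine how far both restrictions can be relaxed over one letter.

1. A single polynomial time algorithm learns all $k$-local CFG's and RNRG's of size $n$, of any rank, from $n^2 3^{k/3}$ examples, up to logarithmic factors and at fixed accuracy and confidence (Theorem 4.1).
2. If there are pseudorandom generators of polynomial stretch in NC⁰, no efficient learner manages with $\mathrm{poly}(n)\cdot\beta^k$ examples for any $\beta<3^{1/3}$ (Theorem 5.1). Under this assumption, locality $\kappa(n)$ gives polynomial learnability exactly when $\kappa(n)=O(\log n)$ (Corollary 5.1).
3. If there are pseudorandom functions in NC¹, no efficient learner for CFG's manages with $\mathrm{poly}(n)\cdot\ell^{1-\gamma}$ examples for any $\gamma>0$ (Theorem 5.2).
4. TAG's stay learnable if either selective or obligatory constraints are added. Under the assumption in item 3, they do not if both are added (Theorem 6.1).

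The lower bounds allow membership queries and any hypotheses that can be evaluated in polynomial time. Some assumption is needed for them. If P = NP, a smallest consistent CFG can be found efficiently, and $O(n\log n)$ examples suffice [6].

The closest later work on this setting is positive. Abe [3] learned semilinear sets written in unary in dimensions one and two. To [20] extended this to every fixed dimension, and showed that his succinct normal form for finite automata does not extend to CFG's. The prediction hardness result in [3] has the examples written in binary, which leaves the learner exponentially less time. The cryptographic lower bounds for automata and grammars [4], [9], [13] use at least two letters. To our knowledge, ours are the first representation independent hardness results for one-letter grammars with the examples written out.

Nearest in method is the work of Daniely and Vardi [9]. Each of their examples lists the $K$ positions, out of $N$, that one output bit of a generator reads. Such a list could be coded as a length below $N^K$. This could not give a bound much beyond the square root of the domain, since such generators are broken at about $N^{\lceil K/2\rceil}$ outputs [15]. We reach nearly the whole domain by showing that a one-letter grammar can *reread* the digits of its input many times.

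We use two borrowed devices for this. One is Behrend's convexity argument [5], which Abboud et al. [1] used to make Subset Sum enforce agreement among copies of a variable. The other is Yao's method of computing many numbers from one chain of powers [22]. We use it with the ternary chain that appears in Pippenger's work on graphs with prescribed numbers of paths [18].

## 2 Polynomial Learnability and Weak Predictability

The terminal alphabet is $\{a\}$, and $\lambda$ is the empty string. We identify $a^x$ with the number $x$, but examples are always presented as strings. We write $[N]=\{0,\dots,N-1\}$. The *error* of a hypothesis $L'$ for a language $L$ under a distribution $P$ is $P(L'\triangle L)$.

**Definition 2.1 (Polynomial Learnability)** *A learner maps labeled samples to hypotheses in time polynomial in the length of its input. A class of grammars is polynomially learnable if there are a learner and a polynomial $q$ with the following property. For every $G$ in the class, every $P$, all $\epsilon,\delta\in(0,1)$ and all $m\ge q(\epsilon^{-1},\delta^{-1},size(G))$, the hypothesis computed from $m$ independent examples has error at most $\epsilon$ with probability at least $1-\delta$.*

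This is the criterion used in [2]. Throughout, membership of $x$ in a hypothesis must be decidable in time polynomial in $x$ and the size of the hypothesis. All the one-letter grammars in this paper have this property.

We prove our lower bounds against a more generous criterion.

**Definition 2.2 (Weak Predictability)** *One-letter CFG's are weakly predictable within budget $m(n,k,\ell)$ if there are a constant $\theta>0$ and a randomized algorithm with the following property. Let $G$ be any $k$-local CFG of size at most $n$ with $L(G)\subseteq[\ell]$, and let $P$ be any distribution on $[\ell]$. Given $n,k,\ell$ and $m=\lfloor m(n,k,\ell)\rfloor$, the algorithm*

1. *runs in time polynomial in $n+k+\ell+m$;*
2. *obtains at most $m$ labels, by random examples or by membership queries;*
3. *with probability at least $\theta$, outputs a subset of $[\ell]$ whose error is at most $1/2-\theta$.*

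A function of $N$ is *negligible* if it is $N^{-\omega(1)}$. A random string of length polynomial in $N$ is *pseudorandom* if polynomial size circuits distinguish it from a uniform string with only negligible advantage. We use the following two assumptions separately.

**Assumption A** *For some constants $d$ and $\tau>0$, there are maps $g_N:\{0,1\}^N\to\{0,1\}^{\lceil N^{1+\tau}\rceil}$ such that each output bit depends on at most $d$ input bits, and the image of a uniform seed is pseudorandom.*

The map $g_N$ may itself be drawn at random, in which case the distinguisher is given its description. This is the standard assumption of a generator of polynomial stretch in NC⁰. See [12] for a discussion and [10] for the main candidate.

**Assumption B** *For some integer $\alpha\ge1$, there are distributions on functions $F:\{0,1\}^\nu\to\{0,1\}$, each computed by a branching program with at most $\nu^\alpha$ nodes, which polynomial size oracle circuits distinguish from uniformly random functions with only negligible advantage.*

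Pseudorandom functions in NC¹ satisfy Assumption B. Naor and Reingold [16] construct them from the hardness of factoring Blum integers, and also from the decisional Diffie–Hellman assumption. We take both to be hardness against circuits.

## 3 K-Local One-Letter Grammars

For a CFG rule $r$, let $w(r)$ and $d(r)$ be the numbers of terminal and nonterminal occurrences on its right side. Put $|r|=1+w(r)+d(r)$ and $size(G)=\sum_r|r|$.

The nodes of a *derivation tree* are labeled by rules, and the root carries a rule for the start symbol. A node labeled $r$ has one child for each nonterminal occurrence in $r$, labeled by a rule for that nonterminal. The *weight* of a tree is the sum of $w(r)$ over its nodes. Thus $L(G)$ is the set of weights of derivation trees.

**Definition 3.1 (Abe [2])** *The kind of an edge is the triple consisting of the parent's rule, the occurrence rewritten, and the child's rule. A grammar is $k$-local if each of its derivation trees has at most $k$ kinds of edges.*

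An RNRG rewrites nodes of trees without copying or deleting subtrees. We regard its initial trees as rules for a start symbol. Replace each rule body by the string consisting of its $a$-leaves and its nonterminals. The result is a CFG of linear size with the same derivation trees, the same locality and the same one-letter language. Our upper bounds for CFG's therefore hold for RNRG's of every rank.

**Example 3.1** *The rules $U_0\to a$ and $U_i\to U_{i-1}U_{i-1}U_{i-1}$ for $1\le i\le h$, with start symbol $U_h$, form a $3h$-local grammar for $\{3^h\}$.*

So $k$ kinds of edges can reach length $3^{k/3}$. The next lemma shows that, up to a polynomial factor, this also bounds the irregularity of the language. A *progression of difference* $p\ge1$ is a set $\{x+tp: t\in\mathbb N,\ t\le t_0\}$, where $t_0$ may be $0$ or $\infty$.

**Lemma 3.1 (One-Letter Normal Form)** *The language of a $k$-local one-letter CFG of size $n$ is a union of at most $3n^23^{k/3}$ progressions, each of difference at most $n^23^{k/3}$.*

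For normal forms of this type in terms of the number of states or nonterminals, see [7] and [17].

**Proof:** Put $H=n3^{k/3}$. Call a tree *simple* if no label occurs twice on a path from its root.

We first show that if the subtree at some node of a derivation tree is simple, then its weight is at most $H$. The distinct rules in it satisfy $\sum d(r)\le k$, because each of their nonterminal occurrences gives a different kind of edge. Choose one occurrence in each such rule with $d(r)\ge1$. Following the chosen occurrences from the top leads to a leaf. Every leaf is reached by some choice, since no rule repeats on its path. As $d\le3^{d/3}$ for every positive integer $d$, the number of leaves is at most
$$\prod_{r:\,d(r)\ge1}d(r)\le 3^{k/3}.$$
The rules on a path are distinct, so each path has weight at most $n$. This gives the bound $H$.

A *pump* for $r$ is what remains of a subtree with root label $r$ when the subtree at another node labeled $r$ is removed. It can be inserted at any node labeled $r$ in any derivation tree. Call $r$ *good* if it has a pump of weight between $1$ and $|r|H$, and fix such a weight $p_r$. Let $L_r$ be the set of weights of derivation trees that use $r$. For good $r$ we have $L_r+p_r\subseteq L_r$, so $L_r$ is a union of at most $p_r$ progressions of difference $p_r$.

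Now let $x\in L(G)$ with $x>H$, and take a derivation tree for $x$ with the fewest nodes. It is not simple. Let $u$ be a deepest node that has a proper descendant with the same label $r$. The subtrees at the children of $u$ are simple, so the pump between the two nodes has weight at most $w(r)+d(r)H\le|r|H$. Its weight is positive, since otherwise we could remove it. Hence $r$ is good and $x\in L_r$.

Thus $L(G)$ is the union of at most $H+1$ singletons and at most $\sum_r|r|H=nH$ further progressions. □

## 4 K-Local One-Letter Languages Are Learnable with Base $3^{1/3}$

**Theorem 4.1** *There is a deterministic learner, independent of $k$ and $n$, that learns every $k$-local one-letter CFG or RNRG of size $n$ to error $\epsilon$, with probability at least $1-\delta$, from*
$$O\!\left(\frac{n^2\,3^{k/3}}{\epsilon}\Big(k+\log\frac{2n}{\epsilon}\Big)^2+\frac1\epsilon\log\frac2\delta\right)$$
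*examples.*

The theorem follows at once from Lemma 3.1 and the next lemma. As in [2], the learner solves a weighted set cover problem. We analyze it by sample compression [14], so the starting points of the progressions need not be bounded.

**Lemma 4.1** *There are a deterministic learner and a constant $C$ such that, if $L$ is a union of at most $s\ge1$ progressions of difference at most $Q$, then any*
$$m\ge \frac C\epsilon\left(s\log^2\frac{2sQ}{\epsilon}+\log\frac2\delta\right)$$
*examples give error at most $\epsilon$ with probability at least $1-\delta$.*

**Proof:** Let the examples be $x_1,\dots,x_m$. To a triple $(i,j,p)$ with $1\le i,j\le m$ and $p\ge1$, assign the set and the cost
$$I(i,j,p)=\{x_i+tp: t\in\mathbb N,\ x_i+tp\le x_j\},\qquad c(p)=\lceil\log_2(2m^2p(p+1))\rceil .$$
The triple is a *candidate* if $p\le\max(1,x_1,\dots,x_m)$ and its set contains no negative example. The number of candidates is polynomial in the sample length.

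The learner covers the positive examples by candidates, using the greedy algorithm for weighted set cover. By Chvátal's theorem [8], the cost of this cover is at most $1+\ln m$ times the optimum. The learner outputs a grammar listing the union of the chosen sets.

Shrink each progression of $L$ that meets the sample so that its ends are examples, and use $p=1$ if the ends coincide. This gives a cover by at most $s$ candidates. The learner's cover therefore costs at most
$$V=s\,c(Q)(1+\ln m).$$

The sum of $2^{-c(p)}$ over all triples is at most $1/2$. Hence the sum of $2^{-\text{total cost}}$ over all finite lists of triples is at most $2$, and at most $2^{V+1}$ lists have total cost at most $V$.

Fix one such list. Since $c(p)\ge2$, it mentions at most $V$ indices. Condition on the examples with those indices, which determine the hypothesis. If its error exceeds $\epsilon$, it agrees with all the other examples with probability at most $e^{-\epsilon(m-V)}$. So the learner fails with probability at most
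$$2^{V+1}e^{-\epsilon(m-V)}\le 2e^{2V-\epsilon m}.$$
Since $V=O(s\log m\log(mQ))$, this is at most $\delta$ for the stated $m$. □

## 5 Negative Results

**Theorem 5.1** *Under Assumption A, for all $c\ge1$ and $0<\gamma<1$, one-letter CFG's are not weakly predictable within budget $n^c\,3^{(1-\gamma)k/3}$.*

**Theorem 5.2** *Under Assumption B, for all $c\ge1$ and $0<\gamma<1$, one-letter CFG's are not weakly predictable within budget $n^c\,\ell^{1-\gamma}$. In particular, they are not polynomially learnable.*

Theorem 4.1 shows that the exponent $k/3$ in the first statement cannot be raised. Memorization, which needs $O(\ell)$ examples, shows the same for the exponent of $\ell$ in the second.

**Proof:** We prove the two theorems together. In **Step 1** we turn a weighted acyclic graph into a grammar, taking care over its locality. In **Step 2** we make such a graph simulate a program that reads its input repeatedly. These two steps are unconditional. In **Step 3** we obtain programs with pseudorandom truth tables. In **Step 4** we show that the resulting languages cannot be predicted.

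**Step 1.**

**Lemma 5.1** *Let $\ell\ge8$. Let $\Gamma$ be a directed acyclic multigraph with $|\Gamma|\ge1$ edges, a designated source and sink, and edge weights in $[\ell]$. Suppose that every path has at most $T$ edges. Then the set of weights of paths from source to sink is generated by a one-letter CFG of size $O(|\Gamma|\log\ell)$ and locality at most*
$$3\log_3\ell+O\!\left(\frac{T\log\ell}{\log\log\ell}\right).$$

**Proof:** Put $h=\lceil\log_3\ell\rceil$, $u=\lceil\frac12\log_3h\rceil$ and $b=3^u$, so that $b\le3\sqrt h$. Take the rules of Example 3.1 for $U_0,\dots,U_{h-1}$.

Write the weight of an edge $e$ in base $b$ as $\sum_je_jb^j$, where $0\le j<\lceil h/u\rceil$. Introduce the rules
$$X_e\to Y_{e,1}\cdots Y_{e,b-1},\qquad Y_{e,t}\to Y_{e,t+1}\prod_{j:\,e_j=t}U_{uj}\quad(1\le t<b),$$
where the symbol $Y_{e,b}$ is omitted. Then $Y_{e,t}$ generates only the number $\sum_{j:\,e_j\ge t}b^j$. Summing over $t$, we see that $X_e$ generates only the weight of $e$. These rules contain at most $2b-3+\lceil h/u\rceil$ nonterminal occurrences on their right sides.

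For each edge $e$ from $v$ to $v'$, add the rule $A_v\to X_eA_{v'}$. Add $A_{sink}\to\lambda$, and take $A_{source}$ as the start symbol. Derivation trees now correspond to paths from source to sink, with equal weights. The size is $O(|\Gamma|h)$.

Each of the symbols $U_i$, $X_e$ and $Y_{e,t}$ has only one rule, and each $A_v$ is rewritten at most once in a derivation. So each nonterminal occurrence in a rule accounts for at most one kind of edge in a given derivation tree. The rules for the $U_i$ contribute at most $3(h-1)\le3\log_3\ell$ kinds. Each of the at most $T$ edges of the path contributes at most
$$2+(2b-3+\lceil h/u\rceil)\le 2b+h/u=O(h/\log h)$$
more. □

The chain of powers of three is paid for only once, however many weights use it. This is what makes the constant 3 exact.

**Step 2.**

**Definition 5.1** *A sweeping program on $[N]^K$ with $R$ passes and width $W$ has $W$ states, a start state, a set of accepting states, and a transition map for each of $RK$ steps. Step $(r-1)K+i$ computes the next state from the current state and the input symbol $x_i$. The program has value 1 on $x$ if its last state is accepting, and 0 otherwise.*

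Given $N\ge2$, $K$ and $R$, put
$$D=RN,\qquad E=RKN^2,\qquad \ell=D^KE=KR^{K+1}N^{K+2}.$$
Every $z\in[\ell]$ has a unique expansion $z=\sum_{i=1}^{K+1}z_iD^{i-1}$ with $z_1,\dots,z_K\in[D]$ and $z_{K+1}\in[E]$. We call the $z_i$ its *digits*.

For $x\in[N]^K$, let the *codeword* $\langle x\rangle$ be the number with digits
$$Rx_1,\ \dots,\ Rx_K,\ \ R\sum_ix_i^2 .$$
Distinct inputs have distinct codewords. For $f:[N]^K\to\{0,1\}$, define
$$L_f=[\ell]\setminus\{\langle x\rangle: f(x)=0\}.$$

**Lemma 5.2 (Simulation)** *If $f$ is computed by a sweeping program with $R$ passes and width $W$, then $L_f$ has a one-letter CFG of size $O((RKWN+E^2)\log\ell)$ and locality at most*
$$3\log_3\ell+O\!\left(\frac{RK\log\ell}{\log\log\ell}\right).$$

**Proof:** We build two graphs.

The first has a vertex for each time $0,\dots,RK$ and each state. Its source is the start state at time 0. For a step that reads the $i$-th symbol, each state has one outgoing edge for every $y\in[N]$. This edge follows the transition on $y$ and has weight
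$$yD^{i-1}+y^2D^K .$$
Accepting states at the last time have edges of weight 0 to the sink.

A path chooses a value $y_{r,i}$ for symbol $i$ in pass $r$, and nothing in the graph makes different passes agree. Since $\sum_ry_{r,i}<D$ and $\sum_{r,i}y_{r,i}^2<E$, the weight of the path lies in $[\ell]$ and has exactly these sums as its digits.

Suppose that this weight is a codeword $\langle x\rangle$. Then $\sum_ry_{r,i}=Rx_i$ for every $i$, and $\sum_{r,i}y_{r,i}^2=R\sum_ix_i^2$. Therefore
$$\sum_{r,i}(y_{r,i}-x_i)^2=R\sum_ix_i^2-2R\sum_ix_i^2+R\sum_ix_i^2=0 .$$
So every pass has read $x$, and the path is the computation on $x$. Conversely, that computation has weight $\langle x\rangle$. Thus $\langle x\rangle$ is the weight of a path from source to sink if and only if $f(x)=1$.

The second graph generates exactly the non-codewords in $[\ell]$. Its purpose is to hide from membership queries the weights of the inconsistent paths of the first graph. Observe that $z$ is a codeword if and only if $R$ divides each of $z_1,\dots,z_K$ and $z_{K+1}=\sum_{i\le K}z_i^2/R$.

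Besides the sink, the vertices are the pairs $(i,v)$, with $0\le i\le K$ and $v\in[E]\cup\{\bot\}$, that are reachable from the source $(0,0)$ by the following edges.

- For $1\le i\le K$ and each $y\in[D]$, an edge of weight $yD^{i-1}$ leaves $(i-1,v)$. It enters $(i,v+y^2/R)$ if $v\ne\bot$ and $R$ divides $y$. Otherwise it enters $(i,\bot)$.
- For each $y\in[E]$ with $y\ne v$, an edge of weight $yD^K$ goes from $(K,v)$ to the sink.

The accumulated values are at most $RK(N-1)^2<E$, so the graph is well defined. It has at most $(E+1)(KD+E)\le4E^2$ edges.

Identify the two sources and the two sinks. The set of path weights is now $L_f$, and every path has at most $RK+1$ edges. Apply Lemma 5.1. □

**Step 3.**

From now on $K$ is a constant and $N$ tends to infinity. The *table* of $f:[N]^K\to\{0,1\}$ is the list of its $N^K$ values. As in Razborov and Rudich [19], we need functions whose whole table is pseudorandom.

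**Lemma 5.3** *Fix $K\ge1$. Under either assumption, for all large $N$ there is a random function $f:[N]^K\to\{0,1\}$ with a pseudorandom table, which is always computed by a sweeping program with the following parameters:*

*(i) under Assumption A, $R$ is a constant and $W=O(N)$;*

*(ii) under Assumption B, $R=W\le N^{1/(K+2)}$, with $R$ depending only on $N$ and $K$.*

**Proof:** (i) Compose a constant number of the assumed generators, at increasing seed lengths, and truncate the output. This gives a generator $g$ from $N$ bits to $N^2$ bits in which each output bit still reads a constant number $d$ of positions. Split its output into $N$-bit blocks $g^0,\dots,g^{N-1}$. For a uniform seed $\sigma$, put
$$f(x)=\text{bit 0 of }\ g^{x_1}(g^{x_2}(\cdots g^{x_K}(\sigma)\cdots)).$$

This is the construction of Goldreich, Goldwasser and Micali [11] on a tree of arity $N$ and depth $K$. The root is labeled $\sigma$, and the children of a node labeled $t$ are labeled by the blocks of $g(t)$. Go through the inner nodes in breadth first order, replacing the labels of each node's children by independent uniform strings and recomputing the labels below them. Each replacement exchanges the image under $g$ of a uniform, otherwise unused seed for a uniform string. There are at most $N^K$ replacements, and at the end the table is uniform. Hence the table of $f$ is pseudorandom.

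We now describe the program. Bit $j$ of $g^y(t)$ is some Boolean function $\phi_{y,j}$ of the bits of $t$ in positions $\pi(y,j,0),\dots,\pi(y,j,d-1)$. Unfolding the definition expresses $f(x)$ as a complete $d$-ary formula of depth $K$. For a branch $(c_1,\dots,c_K)\in[d]^K$, put
$$j_0=0,\qquad j_i=\pi(x_i,j_{i-1},c_i).$$
The gates on this branch are the functions $\phi_{x_i,j_{i-1}}$, and its leaf is the bit $\sigma_{j_K}$.

The program devotes one pass to each branch, so $R=d^K$. During a pass it keeps the current index $j_i$, and it records the truth tables of the $K$ gates and the value of the leaf. The seed is built into the transitions. The whole record has at most $d^K(K2^d+1)$ bits, so $W=O(N)$. After the last pass the record determines $f(x)$.

(ii) Put $\nu=\lfloor N^{1/(\alpha(K+2))}\rfloor$. Write $x$ with $\lceil\log_2N\rceil$ bits per symbol and pad with zeros to $\nu$ bits, which is possible for large $N$. Let $f(x)$ be the value of $F$ on this string. The table of $f$ consists of the values of $F$ at $\nu^{O(1)}$ distinct points, so it is pseudorandom.

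The state of the sweeping program is the current node of the branching program for $F$. It advances when that node tests a padding bit or a bit of the symbol being read, and otherwise stays put. It advances at least once per pass until it reaches a sink. So $R=W=\nu^\alpha$ suffices. □

Combine Lemmas 5.2 and 5.3. In both cases $R\le N^{1/(K+2)}\le N^{1/3}$ and $W=O(N)$ for large $N$, so the grammar has size $O(N^{14/3}\log N)$. Hence, for large $N$, the language $L_f$ has a grammar $G_f$ with
$$size(G_f)\le N^5,\qquad \ell\le N^{K+3}.\tag{1}$$
In case (i), $R$ is constant and $\ell=O(N^{K+2})$. The locality of $G_f$ is then at most $(3+o(1))(K+2)\log_3N$, so for large $N$
$$G_f\text{ is }k\text{-local with }k=\lfloor3(K+3)\log_3N\rfloor,\quad\text{and}\quad 3^{k/3}\le N^{K+3}.\tag{2}$$

**Step 4.**

**Lemma 5.4** *Fix $\theta>0$, let $f$ be as in Lemma 5.3, and let $P$ be uniform on the codewords. An algorithm that runs in time $N^{O(1)}$ and obtains at most $N^{K-1}$ labels of $L_f$ outputs a set of error at most $1/2-\theta$ with only negligible probability.*

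**Proof:** Given the table of any function $f$, we can run the algorithm against $L_f$. A random example or a query at a codeword is answered from one entry of the table. Any other query is answered "yes" if it lies in $[\ell]$ and "no" otherwise. We stop and reject if the algorithm exceeds its time or its budget. Otherwise we compute the error of its output from the table, and accept if it is at most $1/2-\theta$. This test has size polynomial in $N$.

Suppose that the table is uniform, and put $M=N^K$. At most $M/N$ entries are revealed. Conditioned on the run, the other entries are independent fair bits. For $N\ge1/\theta$, the expected number of mistakes among them is at least $(1/2-\theta/2)M$. By Hoeffding's inequality, the test accepts with probability at most $e^{-\theta^2M/2}$. It therefore accepts a pseudorandom table with negligible probability. □

To finish, fix $K\ge(5c+4)/\gamma$ and put $n=N^5$. For Theorem 5.1, use case (i) and the value of $k$ in (2). For Theorem 5.2, use case (ii) and $k=n$, which bounds the locality by Lemma 5.2. By (1) and (2), in either theorem the budget is at most
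$$N^{5c+(1-\gamma)(K+3)}\le N^{K-1}.$$
A weak predictor within this budget would run in time $N^{O(1)}$ and succeed on every $L_f$ with probability at least $\theta$. This contradicts Lemma 5.4.

Finally, a polynomial learner, run with $\epsilon=\delta=1/4$, gives a weak predictor with a budget polynomial in $n$: we evaluate its hypothesis on all of $[\ell]$. This proves the last sentence of Theorem 5.2.

Q.E.D.

For a function $\kappa$, let $\mathcal G_\kappa$ be the class of one-letter CFG's $G$ that are $\kappa(size(G))$-local.

**Corollary 5.1** *If $\kappa(n)=O(\log n)$, then $\mathcal G_\kappa$ is polynomially learnable. Under Assumption A, it is not polynomially learnable for any other $\kappa$.*

**Proof:** The first statement follows from Theorem 4.1. For the second, suppose that $\kappa(n)/\log n$ is unbounded and that $n^c$ examples suffice for $\epsilon=\delta=1/4$. Fix $K>5c+1$.

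Infinitely many $n$ satisfy $\kappa(n)\ge(K+3)\log_3n$. For each large such $n$, put $N=\lfloor n^{1/5}\rfloor$, take $G_f$ from case (i), and pad it to size exactly $n$ with unreachable rules. By (2), the padded grammar belongs to $\mathcal G_\kappa$. Since $n^c\le N^{K-1}$, the learner succeeds within the budget of Lemma 5.4 for infinitely many $N$. This is a contradiction. □

## 6 Extension to Tree Adjoining Grammars with Local Constraints

A TAG has finitely many *elementary* trees, each either initial or auxiliary (see [21]). We call their nodes with nonterminal labels, including roots and feet, *sites*. Without local constraints, any auxiliary tree whose root label matches a site may be adjoined there, and none has to be.

A *selective* constraint permits only a specified subset of these trees at a site. It is a *null* constraint if the subset is empty. An *obligatory* constraint demands that some tree be adjoined. We treat the two as separate, so a site that demands a tree from a proper subset carries both.

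In a derivation tree, the root is labeled by an initial tree and the other nodes by auxiliary trees. A node has at most one child for each site of its label, and that child must be permitted there. It has exactly one child for each obligatory site. The weight of a node is the number of $a$-leaves in its label, and the length of the derived string is the total weight. The size of a TAG counts the nodes of its elementary trees together with its constraints.

Abe's Theorem 6.2(i) in [2] covers one-letter TAG's with no constraints. We settle the other three combinations.

**Theorem 6.1** *Over a one-letter alphabet:*

*(i) TAG's with selective constraints, including null ones, but no obligatory constraints are polynomially learnable.*

*(ii) TAG's with obligatory constraints but no selective constraints are polynomially learnable.*

*(iii) Under Assumption B, TAG's with both null and obligatory constraints are not polynomially learnable.*

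**Proof:** Let $L$ be generated by a TAG of size $n\ge2$. For (i) and (ii), we show that $L$ is a union of $O(n^5)$ progressions of difference at most $3n$. Lemma 4.1 then applies.

The members $x\le n$ need at most $n+1$ singletons. Call $x$ *periodic* if $x+p\mathbb N\subseteq L$ for some $1\le p\le3n$. The periodic members are covered by $O(n^2)$ progressions inside $L$, one for each $p$ and each residue modulo $p$. It remains to treat the members $x>n$ that are not periodic.

(i) Since no site is obligatory, any proper subtree of a derivation tree may be deleted. Take a derivation tree for $x$ with the fewest nodes. It has more than one node, and every leaf has weight between $1$ and $n$.

Suppose that the tree is not simple. Let $u$ be a deepest node that has a proper descendant $u'$ with the same label. By minimality, the pump between them contains a node $z$ of positive weight. Delete from a copy of this pump everything except the paths from $u$ to $u'$ and from $u$ to $z$. Below $u$, neither path repeats a label, so each has weight at most $n$ there. We obtain a pump of weight between $1$ and $3n$. Inserting it repeatedly shows that $x$ is periodic, contrary to our choice.

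So the tree is simple. Choosing one site in each elementary tree, as in Lemma 3.1, shows that it has at most $3^{n/3}$ leaves. Each path has weight at most $n$. Hence $x\le n3^{n/3}$, and the tree has at least $x/n$ leaves. Some $p\in\{1,\dots,n\}$ is therefore the weight of at least $x/n^2$ leaves. Deleting any number of these shows that
$$\{x-tp:\ t\in\mathbb N,\ t\le x/n^2\}\subseteq L.\tag{3}$$

Group these numbers $x$ by $p$ and by their residue modulo $p$. There are at most $n^2$ groups. In each group, take the largest number $x$ not yet covered. Its progression (3) covers all members of the group between $(1-n^{-2})x$ and $x$. After $O(n^2\log(n3^{n/3}))=O(n^3)$ rounds, the group is covered. This gives $O(n^5)$ progressions in all.

(ii) We show that every $x\in L$ with $x>n$ is periodic. A derivation tree for $x$ has a node of positive weight other than the root. Let $u$ be a deepest such node, and let $\rho$ be the subtree at $u$. The weight $p$ of $\rho$ is that of $u$ alone, so $1\le p\le n$.

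Let $A$ be the root label of the auxiliary tree at $u$. Starting from $u$, follow the children adjoined at root sites until there is none. We reach a vacant site labeled $A$. There are no selective constraints, so we may attach a copy of $\rho$ there, and all obligations inside the copy are already met. This can be repeated with the same $\rho$ any number of times. Hence $x+p\mathbb N\subseteq L$.

(iii) We convert any one-letter CFG into such a TAG. For a rule with left side $A$, with $w$ terminals, and with nonterminal occurrences $B_1,\dots,B_t$, form an auxiliary tree with root $A$. The children of the root are the foot, $w$ leaves $a$, and nodes labeled $B_1,\dots,B_t$, each above a single leaf $\lambda$. Give the root and the foot null constraints, and make each $B_i$ obligatory. The only initial tree is an obligatory node labeled by the start symbol, above a leaf $\lambda$.

The derivation trees of this TAG are those of the CFG with one extra node on top, and the weights agree. The size grows by only a constant factor. A polynomial learner for these TAG's would therefore contradict Theorem 5.2.

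Q.E.D.

## 7 Conclusions

Over one letter, locality governs the cost of efficient learning at a definite rate. Apart from polynomial factors, each additional kind of rewriting multiplies the number of examples by at most $3^{1/3}$. Under Assumption A, no smaller factor will do, so the constant bound on locality in [2] can be relaxed to a logarithmic bound and no further. Local constraints on TAG's show a similar boundary. Either kind alone leaves the language a short union of progressions, while the two together simulate all context free grammars.

We have not determined the best polynomial factor in Theorem 4.1. Our hard distributions are also concentrated on a sparse set of lengths, and it remains open whether the same exponents hold when the length is drawn uniformly from an interval.
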